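\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\vep}{\varepsilon}
\newcommand{\xd}{x^\dagger}
\newcommand{\ha}{\hat\alpha}

\title{A Noise-Level-Free Approach to First-Kind Fredholm Integral Equations and the Sharp Cost of an Unknown Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Tikhonov regularization of a first-kind Fredholm equation from $n$ noisy point values, for an operator with range in $H^m$. Ling and Zhang obtained stochastic error bounds for a parameter chosen from the noise level $\sigma$ and the norm of the solution. We prove bounds for a parameter computed from the data. For independent centered errors with variance at most $\sigma^2$, and no further moments, the mean-square error is bounded by the best a priori bound plus an explicit remainder. This holds simultaneously in a scale of norms ranging from the prediction norm to $L^2$. The remainder is $O(1/n)$ for every fixed error law, and we show that its dependence on the noise cannot be improved by any method that adapts to the noise level. In particular the reconstruction converges in mean square in $L^2$ without a source condition. For sub-Gaussian noise we obtain exponential bounds with the optimal dependence on the confidence level. We also prove that the fixed-point iteration of Ling and Zhang, suitably started and scaled, attains their a priori rates.
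\end{abstract}

\section{Introduction}

Many reconstruction problems in imaging and geophysics lead to a Fredholm integral equation of the first kind,
\begin{equation}\label{eq}
(Kx)(s)=\int_a^b k(s,t)x(t)\,dt=y(s),\qquad s\in(a,b).
\end{equation}
A square-integrable kernel makes $K$ compact on $L^2(a,b)$. The equation must therefore be regularized, and the accuracy is decided by the choice of the regularization parameter \cite{EHN}. For worst-case deterministic noise, no rule that ignores the noise level can converge \cite{Bak}. For random noise such rules have been in use since the work of Wahba \cite{Wahba}, and the rates under a priori choices are well understood \cite{BHMR}.

The known guarantees for a posteriori rules are of several kinds. For Gaussian noise of known level, weighted discrepancy principles \cite{BM,LM} and rules based on the method of Lepskii \cite{Lep} give mean-square rates, without logarithmic loss in \cite{LW}. Blanchard, Math\'e and M\"ucke \cite{BMM} adapt in the prediction and reconstruction norms at once, up to a logarithmic factor, for Bernstein noise with known constants. Under a finite second moment, Jahn \cite{J1} obtains optimal rates in probability, and the noise level is dispensed with in \cite{J2,JK}. The closest result in this line, due to Jahn and Kirilin \cite{JK}, concerns generalized cross-validation for spectral cut-off with identically distributed errors, and again holds in probability. Oracle inequalities in expectation for non-Gaussian errors, such as \cite{Baraud,GP}, bound the prediction error and assume more than two moments. Mean-square bounds in a reconstruction norm are more delicate, because a parameter that is too small on a rare event produces a very large error there.

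We work in the setting of Ling and Zhang \cite{LZ}. The range of $K$ lies in $H^m(a,b)$ for an integer $m\ge1$, so that $K:L^2\to H^m$ is bounded by the closed graph theorem. The solution $\xd\in N(K)^\perp$ is observed through
\[
w_i=(K\xd)(s_i)+e_i,\qquad i=1,\dots,n .
\]
Of the points $s_i\in[a,b]$ we require only that
\begin{equation}\label{design}
h:=\max_{s\in[a,b]}\min_i|s-s_i|\le B/n ,
\end{equation}
which is weaker than quasi-uniformity. For some $\sigma>0$ the errors satisfy one of two conditions, of which the second implies the first:
\begin{itemize}
\item[(N1)] the $e_i$ are independent, $\E e_i=0$ and $\E e_i^2\le\sigma^2$;
\item[(N2)] the $e_i$ are independent and $\E\exp(te_i)\le\exp(\sigma^2t^2/2)$ for all $t\in\R$.
\end{itemize}
Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(a,b)$. On $\R^n$ let $|\cdot|$ be the Euclidean norm, $(u,v)_n=n^{-1}u^\top v$ and $|\cdot|_n=n^{-1/2}|\cdot|$; inside these a function stands for its values at the $s_i$. The regularized solution $x_\alpha$ minimizes
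\begin{equation}\label{tik}
|Kx-w|_n^2+\alpha\|x\|^2 .
\end{equation}
Put $\eta=\sigma n^{-1/2}$ and
\[
\|v\|_\theta=\|(K^*K)^{(1-\theta)/2}v\|,\qquad 0\le\theta\le1 .
\]
Thus $\|v\|_0=\|Kv\|$, $\|v\|_1=\|v\|$, and $\|v\|_{1/2}$ is the weak norm $\|v\|_{W^*}$ of \cite{LZ}.

For quasi-uniform points and a deterministic $\alpha\ge h^{2m}$, the proofs of \cite[Theorems 3.6 and 3.8]{LZ} give, under (N1),
\begin{equation}\label{LZbound}
\E\|x_\alpha-\xd\|_\theta^2\le C\big(\alpha^{1-\theta}\|\xd\|^2+\eta^2\alpha^{-\theta-\frac1{2m}}\big),\qquad\theta=\tfrac12,\,1,
\end{equation}
and the same bound with $\theta=0$ for $\E|K(x_\alpha-\xd)|_n^2$. Under (N2), \cite[Theorem 4.1]{LZ} gives tails $2\exp(-cz^2)$ for the choice $\alpha^{1/2+1/(4m)}=\eta/(\|\xd\|+\eta)$. This choice involves two unknown quantities. Ling and Zhang replace them by estimates in a fixed-point iteration, of a type used earlier in \cite{CTZ,CZZ} and later in \cite{LZ2}. They prove that the iterates are monotone, but give no error bound for the limit. Moreover, \eqref{LZbound} does not yield convergence in $L^2$ for any $\alpha$.

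Our results involve the following quantities:
\begin{gather}
\omega(\alpha)^2=\alpha\big((K^*K+\alpha)^{-1}\xd,\xd\big),\label{omega}\\
q=\frac1n\sum_{i=1}^n\E\min\{1,e_i^2/\sigma^2\},\qquad M=\min\{n,1/q\}\in[1,n].\label{M}
\end{gather}
The function $\omega$ is at most $\|\xd\|$ and tends to $0$ as $\alpha\to0$. The number $M$ is large when the typical error is much smaller than $\sigma$, for instance when the variance is carried by rare outliers. For identically distributed errors with a fixed nonzero law, $M$ is bounded in $n$. The contributions of this paper are the following.
\begin{itemize}
\item We give a parameter rule that uses no information on $\xd$ or on the noise. Under (N1), its reconstruction $\hat x$ satisfies, for all $\theta\in[0,1]$,
\begin{equation}\label{intro}
\E\|\hat x-\xd\|_\theta^2\le C\inf_{\alpha_0\le\alpha\le1}\Big\{\alpha^{1-\theta}\omega(\alpha)^2+\eta^2\alpha^{-\theta-\frac1{2m}}\Big\}+CM^{2m\theta}\eta^2 ,
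\end{equation}
where $\alpha_0\asymp n^{-2m}$ (Theorem \ref{main}). For a fixed error law and every $\xd$, the error is of smaller order than the optimized bound \eqref{LZbound}, and it tends to $0$ in $L^2$. Theorem \ref{mainsg} gives exponential bounds under (N2).
\item We prove that the last term of \eqref{intro} is the cost of not knowing $\sigma$. If the singular values of $K$ are of order $j^{-m}$, then every estimator that attains the weak-norm bound \eqref{LZbound} for Gaussian noise of unknown level incurs this term, for every order of magnitude of $M$ (Theorem \ref{lower}).
\item We prove the same upper bounds, with $\|\xd\|$ in place of $\omega$, for the iteration of \cite{LZ}, provided that it is started at $\alpha_0$, is kept above $\alpha_0$, and has a large enough constant.
\end{itemize}
The main tool is a self-normalized maximal inequality for quadratic forms (Theorem \ref{selfnorm}). Its remainder has moments of any prescribed order, although the errors have only two.

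Section 2 describes the regularized solution and the two parameter rules. Section 3 treats bounded-variance noise and Section 4 sub-Gaussian noise. Section 5 contains the lower bounds and an example. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $a,b,m,B$, $\|K\|_{L^2\to H^m}$ and the constants $\Gamma,C_*$ fixed in Section 2.

\section{Characterization of the regularized solution and of its parameter}

Let $S:L^2(a,b)\to(\R^n,(\cdot,\cdot)_n)$ be given by $Sv=((Kv)(s_i))_i$, and put
\[
T=S^*S,\qquad H_\alpha=S(T+\alpha)^{-1}S^*=SS^*(SS^*+\alpha)^{-1},\qquad
\en{v}_\alpha^2=|Kv|_n^2+\alpha\|v\|^2 .
\]
The matrix $H_\alpha$ is symmetric, satisfies $0\le H_\alpha\le I$, and is nonincreasing in $\alpha$. The variational equation of \eqref{tik} gives $x_\alpha=(T+\alpha)^{-1}S^*w$. Since $\en v_\alpha^2=((T+\alpha)v,v)$, every $y\in\R^n$ satisfies
\begin{equation}\label{dual}
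\en{(T+\alpha)^{-1}S^*y}_\alpha^2=(H_\alpha y,y)_n=\sup_{v\ne0}\frac{(y,Kv)_n^2}{\en v_\alpha^2}.
\end{equation}
The first part of the next lemma is a sampling inequality of a familiar type; compare \cite{Utr}.

\begin{lemma}\label{sampling}
For $\alpha\ge n^{-2m}$, $\theta\in[0,1]$ and $v\in L^2(a,b)$,
\begin{equation}\label{norms}
\alpha^\theta\|v\|_\theta^2\le\|Kv\|^2+\alpha\|v\|^2\le C\en v_\alpha^2 .
\end{equation}
Moreover, there is $\Gamma\ge1$, depending only on $a,b,m,B$ and $\|K\|_{L^2\to H^m}$, such that
\begin{equation}\label{lev}
\max_i(H_\alpha)_{ii}\le\delta(\alpha):=\Gamma n^{-1}\alpha^{-\frac1{2m}}\qquad\text{for all }\alpha>0 .
\end{equation}
\end{lemma}

\begin{proof}
We use the interpolation inequalities \cite[Chapter 5]{AF}
\[
\|f'\|\le C\|f\|^{1-\frac1m}\|f\|_{H^m}^{\frac1m},\qquad
\|f\|_\infty\le C\|f\|^{1-\frac1{2m}}\|f\|_{H^m}^{\frac1{2m}} .
\]
Partition $[a,b]$ into the nearest-point intervals $I_i$ of the distinct sampling points. They have length at most $2h$, and $f(s)^2\le2f(s_i)^2+2h\|f'\|_{L^2(I_i)}^2$ on $I_i$. Integration and Young's inequality give
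\[
\|f\|^2\le4B|f|_n^2+4h^2\|f'\|^2\le4B|f|_n^2+\tfrac12\|f\|^2+Cn^{-2m}\|f\|_{H^m}^2 .
\]
With $f=Kv$ this proves the second inequality in \eqref{norms}. The first follows from $\alpha^\theta\lambda^{1-\theta}\le\lambda+\alpha$ for $\lambda\ge0$.

By \eqref{dual}, $(H_\alpha)_{ii}=n^{-1}\sup_v(Kv)(s_i)^2/\en v_\alpha^2$. For $\alpha\ge n^{-2m}$,
\[
\|Kv\|_\infty^2\le C\alpha^{-\frac1{2m}}\big(\|Kv\|^2\big)^{1-\frac1{2m}}\big(\alpha\|v\|^2\big)^{\frac1{2m}}\le C\alpha^{-\frac1{2m}}\en v_\alpha^2 ,
\]
which gives \eqref{lev}. For smaller $\alpha$ we have $\delta(\alpha)\ge1$, and \eqref{lev} is trivial.
\end{proof}

Inequality \eqref{lev} concerns known matrices and involves neither $\xd$ nor the noise. Fix such a $\Gamma$ and set
\[
c_0=2\sqrt{m+1},\qquad\alpha_0=(4c_0^2\Gamma/n)^{2m}.
\]
We assume throughout that $n\ge4c_0^2\Gamma$. Then $n^{-2m}\le\alpha_0\le1$, and
\begin{equation}\label{half}
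c_0\,\delta(\alpha)^{1/2}\le\tfrac12\qquad\text{for }\alpha\ge\alpha_0 .
\end{equation}
Let $z_\alpha=(T+\alpha)^{-1}S^*(w-Sx_\alpha)$ be the regularized solution computed from the residual. Define
\[
d(\alpha)=|Kx_\alpha-w|_n,\quad\psi(\alpha)=\en{z_\alpha}_\alpha,\quad
r(\alpha)=|(I-H_\alpha)S\xd|_n,\quad\nu(\alpha)=(H_\alpha e,e)_n^{1/2}.
\]
The first two are computable from the data. The last two measure the bias and the propagated noise.

\begin{lemma}\label{basic}
The functions $d,r,\omega$ are nondecreasing, the functions $\|x_\alpha\|$ and $\psi(\alpha)/\alpha$ are nonincreasing, and $z_\alpha=-\alpha\,\partial_\alpha x_\alpha$. For $\alpha\ge\alpha_0$,
\begin{gather}
|K(x_\alpha-\xd)|_n\le r(\alpha)+\nu(\alpha),\qquad
\en{x_\alpha-\xd}_\alpha\le C\alpha^{1/2}\omega(\alpha)+\nu(\alpha),\label{split}\\
r(\alpha)\le\alpha^{1/2}\min\{\|\xd\|,C\omega(\alpha)\},\label{rb}\\
\psi(\alpha)\le r(\alpha)+\nu(\alpha),\qquad
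\psi(\alpha)\le\alpha^{1/2}\|x_\alpha\|\le\alpha^{1/2}\|\xd\|+\nu(\alpha).\label{psib}
\end{gather}
\end{lemma}

\begin{proof}
Since $S^*(w-Sx_\alpha)=\alpha x_\alpha$, we have $z_\alpha=\alpha(T+\alpha)^{-1}x_\alpha=-\alpha\partial_\alpha x_\alpha$. Furthermore,
\[
d(\alpha)=|(I-H_\alpha)w|_n,\quad
\psi(\alpha)=|H_\alpha^{1/2}(I-H_\alpha)w|_n,\quad
\alpha\|x_\alpha\|^2=(H_\alpha(I-H_\alpha)w,w)_n .
\]
The spectral theorem now gives the monotonicity statements and the two bounds on $\psi$. Next,
\[
x_\alpha-\xd=-\alpha(T+\alpha)^{-1}\xd+(T+\alpha)^{-1}S^*e .
\]
The second term has energy norm $\nu(\alpha)$ by \eqref{dual}. For the first term, the seminorm $|K\cdot|_n$ equals $r(\alpha)$, and the squared energy norm equals $\alpha^2((T+\alpha)^{-1}\xd,\xd)$. The latter is at most $\alpha\|\xd\|^2$. It is also at most $C\alpha\omega(\alpha)^2$, because \eqref{norms} implies $(T+\alpha)^{-1}\le C(K^*K+\alpha)^{-1}$. This proves \eqref{split} and \eqref{rb}. The last inequality in \eqref{psib} follows from $\|(T+\alpha)^{-1}T\|\le1$.
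\end{proof}

We study two choices of a parameter $\ha$, and write $\hat x=x_{\ha}$.

\medskip\noindent
\textbf{Rule A.} Let $\ha$ be the first member $\alpha$ of the sequence $\alpha_0,2\alpha_0,4\alpha_0,\dots$ for which
\[
\psi(\alpha)\ge4c_0\,\delta(\alpha)^{1/2}d(\alpha)\qquad\text{or}\qquad\alpha\ge1 .
\]

\noindent
\textbf{Rule B.} Fix $C_*\ge1+4c_0\Gamma^{1/2}$ and put $\gamma=\frac12+\frac1{4m}$. Let $\ha$ be the limit of
\[
\alpha^{(0)}=\alpha_0,\qquad\alpha^{(l+1)}=\max\{\alpha_0,\Phi(\alpha^{(l)})\},\qquad
\Phi(\alpha)^\gamma=\frac{C_*n^{-1/2}d(\alpha)}{\|x_\alpha\|+n^{-1/2}d(\alpha)} .
\]
If $w=0$, put $\ha=\alpha_0$.

\medskip
Rule A needs $O(\log n)$ Tikhonov solves. Its statistic $\psi$ is the weighted discrepancy of \cite{BM,LM}, which we compare with the residual instead of the noise level. The map $\Phi$ in Rule B is the update of \cite[Algorithm 1]{LZ}. To treat the rules together, set
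\begin{equation}\label{bars}
(\bar r(\alpha),\bar\omega(\alpha))=
\begin{cases}(r(\alpha),\ \omega(\alpha))&\text{for Rule A},\\
(\alpha^{1/2}\|\xd\|,\ \|\xd\|)&\text{for Rule B}.\end{cases}
\end{equation}
Both functions are nondecreasing, $\omega\le\bar\omega$, and $r\le\bar r\le C\alpha^{1/2}\bar\omega$ on $[\alpha_0,\infty)$.

\begin{lemma}\label{rules}
Both rules are well defined and satisfy
\begin{align}
\psi(\alpha)&\le C\delta(\alpha)^{1/2}d(\alpha)&&\text{for }\alpha_0\le\alpha<\ha,\label{P1}\\
4c_0\,\delta(\ha)^{1/2}d(\ha)&\le\bar r(\ha)+\nu(\ha)&&\text{if }\ha<1.\label{P2}
\end{align}
\end{lemma}

\begin{proof}
For Rule A, \eqref{P2} follows from \eqref{psib}. If $\alpha_0\le\alpha<\ha$, take the grid point $\beta$ with $\beta\le\alpha<2\beta$. The rule did not stop at $\beta$, so $\psi(\alpha)\le2\psi(\beta)\le8c_0\delta(\beta)^{1/2}d(\beta)$. This gives \eqref{P1}.

For Rule B we may assume $w\ne0$, so that $d>0$. By Lemma \ref{basic}, $\Phi$ is continuous, bounded and nondecreasing. By induction the iterates are nondecreasing, and they do not exceed any $\beta\ge\alpha_0$ with $\Phi(\beta)\le\beta$. Hence they converge to the least such $\beta$. Now $\Phi(\alpha)\le\alpha$ is equivalent to
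\[
\alpha^{1/2}\|x_\alpha\|\ge(C_*-\alpha^\gamma)\,\Gamma^{-1/2}\delta(\alpha)^{1/2}d(\alpha).
\]
This fails on $[\alpha_0,\ha)$ and holds at $\ha$. Both claims follow from \eqref{psib}.
\end{proof}

\section{Mean-square convergence analysis with bounded-variance noise}

In this section we assume (N1). The rules work as long as $\nu(\alpha)\le c_0\delta(\alpha)^{1/2}|e|_n$. We first estimate by how much this inequality can fail.

\subsection{Preliminaries}

For a positive semidefinite matrix $A$ write $|v|_A=(v^\top Av)^{1/2}$. For $u>0$ put
\[
\Lambda(u)=\sum_i\E\min\{1,e_i^2/u^2\},\qquad
\Lambda_0(u)=u^{-2}\sum_i\E\big[e_i^2\mathbf 1_{\{|e_i|\le u\}}\big].
\]
The function $\Lambda$ is nonincreasing and tends to $0$ at infinity, and $\Lambda(\sigma)=nq$.

\begin{lemma}\label{small}
For $u>0$ and $z\ge0$ we have $\P(|e|^2\le zu^2)\le\exp(z-\Lambda(u)/2)$. In particular,
\begin{equation}\label{smallq}
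\P(|e|_n^2\le q\sigma^2/4)\le\exp(-nq/4).
\end{equation}
\end{lemma}

\begin{proof}
Let $X=\sum_i\min\{1,e_i^2/u^2\}\le|e|^2/u^2$. Since $\exp(-x)\le1-x/2$ on $[0,1]$, independence gives $\E\exp(-X)\le\exp(-\Lambda(u)/2)$. Apply Markov's inequality.
\end{proof}

The next lemma raises a Chebyshev bound to a power, by the stopping-time argument of Hoffmann-J\o rgensen \cite{HJ}. Fix an integer $J\ge3$. For $\vep\in(0,1)$ put
\[
\chi=1+\vep,\qquad c_\vep=\vep+\big[(2J-1)(\chi^2+J\vep)\big]^{1/2}.
\]
We fix $\vep=\vep(J)$ so small that $\chi^2c_\vep\le\sqrt{2J}$.

\begin{lemma}\label{one}
Let $0\le A\le I$ have diagonal entries at most $\delta\in(0,1]$. Let $u>0$ and $R=\delta^{1/2}u$, and suppose that $\sigma^2\Lambda(u)\le\vep^2R^2$. Then
\[
\P\big(|e|\le u,\ |e|_A>c_\vep R\big)\le p^J,\qquad p=\frac{2\sigma^2\Lambda_0(u)}{\vep^2R^2}.
\]
\end{lemma}

\begin{proof}
Write $e_i\mathbf 1_{\{|e_i|\le u\}}=\bar e_i+\xi_i$ with $\bar e_i$ constant and $\E\xi_i=0$. Since $\bar e_i=-\E[e_i\mathbf 1_{\{|e_i|>u\}}]$, the Cauchy--Schwarz inequality gives $\bar e_i^2\le\sigma^2\P(|e_i|>u)$. Thus
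\[
|\bar e|^2\le\sigma^2\Lambda(u)\le\vep^2R^2,\qquad\E\xi_i^2\le\sigma^2,\qquad\sum_i\E\xi_i^2\le u^2\Lambda_0(u).
\]
For $0\le l\le l'\le n$ let $Q_{l,l'}=2\sum_{l<i<j\le l'}A_{ij}\xi_i\xi_j$. This is a martingale in $l'$. Since $\sum_jA_{ij}^2=(A^2)_{ii}\le A_{ii}\le\delta$,
\[
\E Q_{l,n}^2\le2\sum_{i\ne j}A_{ij}^2\,\E\xi_i^2\,\E\xi_j^2\le2\sigma^2R^2\Lambda_0(u).
\]
Doob's inequality gives $\P(\max_{l'}Q_{l,l'}>\vep R^2)\le p$ for every $l$.

Put $\tau_0=0$. Let $\tau_{i+1}$ be the first $l'\in(\tau_i,n]$ with $Q_{\tau_i,l'}>\vep R^2$, and $\infty$ if there is none. The event $\{\tau_i=l\}$ depends only on $\xi_1,\dots,\xi_l$, while the $Q_{l,l'}$ depend only on the other variables. Hence $\P(\tau_J<\infty)\le p^J$.

Suppose that $\tau_J=\infty$ and $|e|\le u$. Remove from $\{1,\dots,n\}$ the finite ones among $\tau_1,\dots,\tau_{J-1}$. At most $J$ runs of consecutive indices remain, and on each run the off-diagonal part of the quadratic form is at most $\vep R^2$. Split $\xi$ into its restrictions to these runs and to the single removed indices. There are at most $2J-1$ pieces, so the triangle and Cauchy--Schwarz inequalities give
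\[
|\xi|_A^2\le(2J-1)\big(\delta|\xi|^2+J\vep R^2\big).
\]
As $|e|\le u$, we have $e=\bar e+\xi$ and $|\xi|\le\chi u$. Therefore $|e|_A\le|\bar e|+|\xi|_A\le c_\vep R$.
\end{proof}

\begin{theorem}\label{selfnorm}
Assume \textup{(N1)}. Let $(A_\delta)_{0<\delta\le1}$ be a nondecreasing family of deterministic symmetric matrices with $0\le A_\delta\le I$ and $\max_i(A_\delta)_{ii}\le\delta$. There is a random variable $Y\ge1$ such that
\begin{equation}\label{sn}
e^\top A_\delta e\le2J\max\{\delta|e|^2,\ \sigma^2Y\}\qquad\text{for all }\delta\in(0,1],
\end{equation}
and $\P(Y>t)\le C_Jt^{-J+1/2}$ for $t\ge1$. Here $C_J$ depends only on $J$.
\end{theorem}

\begin{proof}
Write $A^{(j)}=A_{\chi^{-2j}}$ for integers $j\ge0$. Let $Y$ be the least number in $[1,\infty)$ such that
\[
|e|_{A^{(j)}}\le\chi c_\vep\max\{\chi^{-j}|e|,\ \sigma Y^{1/2}\}\qquad\text{for all }j\ge0 .
\]
It exists because $|e|_{A^{(j)}}\le|e|$. If $\chi^{-2j-2}<\delta\le\chi^{-2j}$, then $A_\delta\le A^{(j)}$ and $\chi^{-j}\le\chi\delta^{1/2}$. So \eqref{sn} follows from the choice of $\vep$.

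Fix $t\ge1$ and $0<L\le\vep^2t$. Consider the grid $G=\{\chi^l:l\in\mathbb Z\}$, and set
\[
U=\{u\in G:\Lambda(u)\le L\},\qquad
\mathcal I=\{(j,u):j\ge0,\ u\in U,\ \chi^{-j}u\ge\sigma t^{1/2}\}.
\]
For $(j,u)\in\mathcal I$ let $E_{j,u}=\{|e|\le u,\ |e|_{A^{(j)}}>c_\vep\chi^{-j}u\}$. Lemma \ref{one} applies and gives
\begin{equation}\label{pju}
\P(E_{j,u})\le p_{j,u}^J,\qquad p_{j,u}=2\vep^{-2}\Lambda_0(u)\,\sigma^2\chi^{2j}u^{-2}.
\end{equation}
For fixed $u$, the sum of $p_{j,u}$ over the admissible $j$ is geometric and at most $C_J\Lambda_0(u)/t$. Also, for $x\in\R$ and $u_0\in U$,
\[
\sum_{u\in G,\ u\ge u_0}\frac{x^2}{u^2}\mathbf 1_{\{|x|\le u\}}\le\frac{\min\{1,x^2/u_0^2\}}{1-\chi^{-2}} .
\]
Taking $x=e_i$, summing the expectations and letting $u_0$ decrease in $U$, we find $\sum_{u\in U}\Lambda_0(u)\le C_JL$. Hence
\begin{equation}\label{sump}
\sum_{\mathcal I}p_{j,u}\le C_JL/t .
\end{equation}

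If $U\ne G$, let $u_*$ be the largest element of $G\setminus U$ and let $E_*=\{|e|\le u_*\}$. Otherwise let $E_*$ be empty. By Lemma \ref{small}, $\P(E_*)\le\exp(1-L/2)$. Suppose that neither $E_*$ nor any $E_{j,u}$ occurs. Given $j$, let $u$ be the least grid point with $u\ge\max\{|e|,\chi^j\sigma t^{1/2}\}$. Then $(j,u)\in\mathcal I$, and so
\[
|e|_{A^{(j)}}\le c_\vep\chi^{-j}u\le\chi c_\vep\max\{\chi^{-j}|e|,\ \sigma t^{1/2}\}.
\]
Thus $Y\le t$. We have shown that
\begin{equation}\label{union}
\P(Y>t)\le\exp(1-L/2)+\sum_{\mathcal I}\P(E_{j,u}).
\end{equation}
By \eqref{pju} and \eqref{sump} the sum is at most $(C_JL/t)^J$. The choice $L=\vep^2t^{1/(2J)}$ completes the proof.
\end{proof}

\subsection{Convergence analysis in expectation}

Define
\[
\zeta(\alpha)=\big(\nu(\alpha)-c_0\delta(\alpha)^{1/2}|e|_n\big)_+,\qquad
Z_\theta=\sup_{\alpha\ge\alpha_0}\alpha^{-\theta/2}\zeta(\alpha).
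\]
The following estimate holds for every realization of the noise. As in \cite{BMM}, comparing solutions in the parameter-dependent energy norm controls all the norms $\|\cdot\|_\theta$ together.

\begin{lemma}\label{path}
For both rules, all $\alpha\in[\alpha_0,1]$ and all $\theta\in[0,1]$,
\begin{align*}
|K(\hat x-\xd)|_n&\le C\big(\bar r(\alpha)+\delta(\alpha)^{1/2}|e|_n+Z_0\big),\\
\|\hat x-\xd\|_\theta&\le C\big(\alpha^{(1-\theta)/2}\bar\omega(\alpha)+\alpha^{-\theta/2}\delta(\alpha)^{1/2}|e|_n+Z_\theta\big).
\end{align*}
\end{lemma}

\begin{proof}
\textbf{Case 1: $\alpha\le\ha$.} Note that $\int_\beta^\infty\delta(s)^{1/2}\,ds/s=4m\,\delta(\beta)^{1/2}$. Since $|K\partial_sx_s|_n\le\psi(s)/s$, \eqref{P1} gives
\[
d(\beta)\le d(\alpha_0)+C\int_{\alpha_0}^\beta\delta(s)^{1/2}d(s)\,\frac{ds}s,\qquad\alpha_0\le\beta\le\ha .
\]
By Gronwall's inequality and \eqref{half}, $d(\beta)\le Cd(\alpha_0)\le C(r(\alpha)+|e|_n)$ on this interval. The energy norm increases with its parameter. Using \eqref{P1} again, we obtain
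\[
\en{\hat x-x_\alpha}_\alpha\le\int_\alpha^{\ha}\psi(s)\,\frac{ds}s
\le C\delta(\alpha)^{1/2}\big(r(\alpha)+|e|_n\big)\le C\big(r(\alpha)+\delta(\alpha)^{1/2}|e|_n\big).
\]
Add the bounds \eqref{split}, with $\nu(\alpha)\le c_0\delta(\alpha)^{1/2}|e|_n+\zeta(\alpha)$. This gives the first claim. The second follows in the same way, using \eqref{rb} and \eqref{norms}.

\textbf{Case 2: $\ha<\alpha$.} Then $\ha<1$, so \eqref{P2} holds. We have
\[
e=(I-H_{\alpha_0})w-(I-H_{\alpha_0})S\xd+H_{\alpha_0}e,
\]
and $|H_{\alpha_0}e|_n\le\nu(\alpha_0)\le\frac12|e|_n+\zeta(\alpha_0)$ by \eqref{half}. Since $d$ and $r$ are nondecreasing,
\[
|e|_n\le2\big(d(\ha)+r(\ha)+\zeta(\alpha_0)\big).
\]
Insert this in $\nu(\ha)\le c_0\delta(\ha)^{1/2}|e|_n+\zeta(\ha)$. By \eqref{P2} and \eqref{half},
\[
\nu(\ha)\le\tfrac12\big(\bar r(\ha)+\nu(\ha)\big)+r(\ha)+\zeta(\alpha_0)+\zeta(\ha).
\]
Hence $\nu(\ha)\le3\bar r(\ha)+4\ha^{\theta/2}Z_\theta$ for every $\theta$. Now \eqref{split} and \eqref{norms}, applied at $\ha$, give
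\[
|K(\hat x-\xd)|_n\le4\bar r(\ha)+4Z_0,\qquad
\|\hat x-\xd\|_\theta\le C\big(\ha^{(1-\theta)/2}\bar\omega(\ha)+Z_\theta\big).
\]
The right-hand sides do not decrease when $\ha$ is replaced by $\alpha$.
\end{proof}

With the convention \eqref{bars}, denote the best a priori bounds by
\[
\cR_{\rm emp}=\inf_{\alpha_0\le\alpha\le1}\Big\{\bar r(\alpha)^2+\eta^2\alpha^{-\frac1{2m}}\Big\},\qquad
\cR_\theta=\inf_{\alpha_0\le\alpha\le1}\Big\{\alpha^{1-\theta}\bar\omega(\alpha)^2+\eta^2\alpha^{-\theta-\frac1{2m}}\Big\}.
\]
Both are at least $\eta^2$, and $\cR_{\rm emp}\le C\cR_0$. We can now prove the main result.

\begin{theorem}\label{main}
Assume \eqref{design} and \textup{(N1)}, and let $\hat x$ be given by Rule A or Rule B. Then, for every $\xd\in N(K)^\perp$ and every $\theta\in[0,1]$,
\begin{align}
\E|K(\hat x-\xd)|_n^2&\le C\,\cR_{\rm emp},\label{m1}\\
\E\|\hat x-\xd\|_\theta^2&\le C\,\cR_\theta+CM^{2m\theta}\eta^2.\label{m2}
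\end{align}
The constant $C$ does not depend on $n$, $\sigma$, $\xd$ or the laws of the errors.
\end{theorem}

\begin{proof}
Apply Theorem \ref{selfnorm} with $J=2m+2$, so that $2J=c_0^2$, to the family defined by $A_{\delta(\alpha)}=H_\alpha$. This is allowed by \eqref{lev}. We obtain $\E Y^{2m+1}\le C$ and
\[
\nu(\alpha)^2\le c_0^2\max\{\delta(\alpha)|e|_n^2,\ \eta^2Y\},\qquad\alpha\ge\alpha_0 .
\]
If $\zeta(\alpha)>0$, the maximum equals its second entry. In that case $\zeta(\alpha)^2\le c_0^2\eta^2Y$ and $\alpha^{-1/(2m)}\le Y\sigma^2/|e|_n^2$. Since also $\alpha^{-1/(2m)}\le n$, it follows that
\begin{equation}\label{Z}
Z_\theta^2\le c_0^2\,\eta^2\,Y\min\big\{n,\ Y\sigma^2/|e|_n^2\big\}^{2m\theta}.
\end{equation}
If $M=n$, this gives $\E Z_\theta^2\le CM^{2m\theta}\eta^2$. If $M=1/q$, split the expectation according to the event in \eqref{smallq}. By the Cauchy--Schwarz inequality,
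\[
\E Z_\theta^2\le c_0^2\eta^2\Big((4M)^{2m\theta}\,\E Y^{2m+1}+n^{2m\theta}(\E Y^2)^{1/2}\exp\big(-\tfrac n{8M}\big)\Big)\le CM^{2m\theta}\eta^2 ,
\]
because $x^{2m}\exp(-x/8)$ is bounded on $[1,\infty)$. Finally, square the bounds of Lemma \ref{path}, take expectations using $\E|e|_n^2\le\sigma^2$, and minimize over $\alpha$.
\end{proof}

\subsection{Rates and strong convergence}

\begin{cor}\label{rates}
Let $\xd=(K^*K)^\mu v$, with $0\le\mu\le\frac12$ for Rule A and $\mu=0$ for Rule B. Put $D=(1+\|v\|/\eta)^{2/(4m\mu+2m+1)}$. Then
\[
\E\|\hat x-\xd\|_\theta^2\le C\eta^2\big(D^{2m\theta+1}+M^{2m\theta}\big)+Cn^{-2m(1-\theta+2\mu)}\|v\|^2 .
\]
\end{cor}

\begin{proof}
The inequality $\alpha^{1-2\mu}\lambda^{2\mu}\le\lambda+\alpha$ gives $\bar\omega(\alpha)\le\alpha^\mu\|v\|$. Take $\alpha=\max\{D^{-2m},\alpha_0\}$ in $\cR_\theta$.
\end{proof}

For $\mu=0$ there is no source condition. With $\rho_0=\|\xd\|+\eta$, the term $\eta^2D^{2m\theta+1}$ then equals $\eta^{\frac{4m}{2m+1}}\rho_0^{\frac2{2m+1}}$ for $\theta=0$ and $\eta^{\frac{2m}{2m+1}}\rho_0^{\frac{2m+2}{2m+1}}$ for $\theta=\frac12$. These are the a priori rates of \cite[Corollaries 3.1 and 3.2]{LZ}. Rule A improves on them for each individual solution.

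\begin{cor}\label{strong}
Let the errors be independent copies of one centered random variable with variance $\sigma^2\in(0,\infty)$. Then, for every $\xd\in N(K)^\perp$ and $\theta\in[0,1]$, Rule A satisfies
\[
\E\|\hat x-\xd\|_\theta^2=o\big(n^{-\frac{2m(1-\theta)}{2m+1}}\big)\qquad(n\to\infty).
\]
In particular, $\E\|\hat x-\xd\|^2\to0$.
\end{cor}

\begin{proof}
Here $M$ is bounded. Fix $\ell>0$ and take $\alpha=\ell n^{-2m/(2m+1)}$, which lies in $[\alpha_0,1]$ for large $n$. Since $\omega(\alpha)\to0$, \eqref{m2} gives
\[
\limsup_{n\to\infty}n^{\frac{2m(1-\theta)}{2m+1}}\,\E\|\hat x-\xd\|_\theta^2\le C\sigma^2\ell^{-\theta-\frac1{2m}} .
\]
Let $\ell\to\infty$.
\end{proof}

\section{Exponential bounds for data with sub-Gaussian noise}

We now assume (N2). The variances may still be far smaller than $\sigma^2$, so we again normalize by the errors themselves.

\subsection{Preliminaries}

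The following proof uses decoupling by a random subset, as in \cite{RV}.

\begin{lemma}\label{expo}
If $0\le A\le I$, then
\[
\E\exp\Big(\frac{e^\top Ae-3\sum_iA_{ii}e_i^2}{8\sigma^2}\Big)\le1 .
\]
\end{lemma}

\begin{proof}
For $V\subset\{1,\dots,n\}$ let $e_V$ agree with $e$ on $V$ and vanish elsewhere. Put
\[
X_V=\sigma^{-2}\big(e_V^\top Ae_{V^c}-\tfrac12e_V^\top Ae_V\big).
\]
Conditioning on $e_V$, and using (N2) and $|Ae_V|^2\le e_V^\top Ae_V$, we get $\E\exp(X_V)\le1$. Let $\Delta=\sum_iA_{ii}e_i^2$ and $Q=e^\top Ae-\Delta$. The average of $X_V$ over all $2^n$ subsets is
\[
\sigma^{-2}\Big(\frac Q4-\frac12\Big(\frac Q4+\frac\Delta2\Big)\Big)=\frac{Q-2\Delta}{8\sigma^2}.
\]
The claim follows from the convexity of the exponential.
\end{proof}

\begin{lemma}\label{Ysg}
Under \textup{(N2)}, the variable $Y$ of Theorem \ref{selfnorm} satisfies $\P(Y>t)\le C_J\exp(-c_Jt)$ for $t\ge1$, with $c_J>0$ depending only on $J$.
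\end{lemma}

\begin{proof}
Take $L=\vep^2t$ in the proof of Theorem \ref{selfnorm}. Since $c_\vep^2\ge5$, on $E_{j,u}$ we have
\[
e^\top A^{(j)}e-3\sum_iA^{(j)}_{ii}e_i^2\ge2\chi^{-2j}u^2\ge2\sigma^2t .
\]
So $\P(E_{j,u})\le\exp(-t/4)$ by Lemma \ref{expo}. Together with \eqref{pju} and $J\ge3$ this gives
\[
\P(E_{j,u})=\P(E_{j,u})^{1/J}\,\P(E_{j,u})^{1-1/J}\le p_{j,u}\exp(-t/6).
\]
Now use \eqref{sump} and \eqref{union}.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{mainsg}
Assume \eqref{design} and \textup{(N2)}, let $\hat x$ be given by Rule A or Rule B, and let $t\ge1$. With probability at least $1-C\exp(-ct)$, for all $\theta\in[0,1]$,
\begin{align*}
|K(\hat x-\xd)|_n^2&\le C\,\cR_{\rm emp}+Ct\eta^2,\\
\|\hat x-\xd\|_\theta^2&\le C\,\cR_\theta+CM^{2m\theta}t^{2m\theta+1}\eta^2 .
\end{align*}
\end{theorem}

\begin{proof}
For an independent standard normal $g$,
\[
\E\exp\big(e_i^2/(4\sigma^2)\big)=\E\exp\big(ge_i/(\sqrt2\sigma)\big)\le\E\exp(g^2/4)=\sqrt2 .
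\]
Hence $\P(|e|^2>4\sigma^2(n+t))\le\exp(-t)$. Combine this with Lemma \ref{Ysg} and \eqref{smallq}. With the stated probability,
\[
Y\le t,\qquad|e|_n^2\le4\sigma^2(1+t/n),\qquad\text{and, if }t\le nq,\quad|e|_n^2>q\sigma^2/4 .
\]
If $t\le nq$, then $M=1/q$ and $Y\sigma^2/|e|_n^2\le4Mt$. If $t>nq$, then $n\le Mt$. In both cases \eqref{Z} gives $Z_\theta^2\le Ct(Mt)^{2m\theta}\eta^2$.

Let $\alpha\in[\alpha_0,1]$. If $t\le n$, then $\alpha^{-\theta}\delta(\alpha)|e|_n^2\le C\eta^2\alpha^{-\theta-1/(2m)}$. If $t>n$, the same quantity is at most $8n^{2m\theta}t\eta^2\le8t^{2m\theta+1}\eta^2$. The theorem follows from Lemma \ref{path}.
\end{proof}

\begin{cor}\label{tails}
Let $\rho_0=\|\xd\|+\eta$ and $D=(\rho_0/\eta)^{2/(2m+1)}$, so that $\alpha_*=D^{-2m}$ is the a priori parameter of \cite[Theorem 4.1]{LZ}. If $\alpha_*\ge\alpha_0$, then both rules satisfy
\begin{align*}
\P\big(|K(\hat x-\xd)|_n\ge\alpha_*^{1/2}\rho_0z\big)&\le C\exp(-cDz^2)\qquad\text{for }z\ge C,\\
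\P\big(\|\hat x-\xd\|_{W^*}\ge C\alpha_*^{1/4}\rho_0\big)&\le C\exp(-cD/M).
\end{align*}
\end{cor}

\begin{proof}
We have $\cR_{\rm emp}\le2\alpha_*\rho_0^2=2D\eta^2$ and $\cR_{1/2}\le2\alpha_*^{1/2}\rho_0^2=2D^{m+1}\eta^2$. For the first bound take $t$ to be a small multiple of $Dz^2$. For the second take $t=D/M$; the bound is trivial if $D<M$.
\end{proof}

For fixed $\sigma$ and $\xd\ne0$, the factor $D\asymp n^{1/(2m+1)}$ in the exponent tends to infinity. It is absent from \cite[Theorem 4.1]{LZ}. For a deterministic parameter it can also be obtained from the inequality of \cite{HKZ}; here it holds for a parameter chosen without knowledge of $\sigma$.

\section{Lower bounds and discussions}

\subsection{The cost of an unknown noise level}

Let $\kappa_1\ge\kappa_2\ge\cdots$ be the singular values of $K$, and let $\phi_j$ be orthonormal with $K^*K\phi_j=\kappa_j^2\phi_j$. Consider any measurable map $\tilde x:\R^n\to L^2(a,b)$ that attains the weak-norm bound \eqref{LZbound} for Gaussian noise of unknown level. Precisely, for all $\xd\in N(K)^\perp$, all $\varsigma>0$ and independent $N(0,\varsigma^2)$ errors, suppose that
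\begin{equation}\label{adapt}
\E\|\tilde x-\xd\|_{1/2}^2\le C_1\inf_{\alpha_0\le\alpha\le1}\Big\{\alpha^{1/2}\|\xd\|^2+\frac{\varsigma^2}n\alpha^{-\frac12-\frac1{2m}}\Big\}.
\end{equation}
Rules A and B have this property by Theorem \ref{main}, since $M\le5$ for such errors with $\sigma=\varsigma$.

Part (i) below hides a shift of the data behind rare outliers, an idea that goes back to Bahadur and Savage \cite{BS}; see also \cite{DLLO}. Part (ii) is a two-point argument of the kind used in \cite{Lep,BL}.

\begin{theorem}\label{lower}
Assume \eqref{design}, \eqref{adapt}, and $\kappa_j\ge c_1j^{-m}$ for all $j$, with $c_1>0$. There are constants $c,C>0$, depending also on $c_1$ and $C_1$, such that the following holds for $\xd=0$, all $\sigma>0$, all integers $1\le j\le cn$ and all $\theta\in[0,1]$.
\begin{itemize}
\item[(i)] There are errors satisfying \textup{(N1)} with $j\le M\le Cj$ for which
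\[
\E\|\tilde x-\xd\|_\theta^2\ge cM^{2m\theta}\eta^2 .
\]
\item[(ii)] For independent $N(0,\sigma^2)$ errors,
\[
\P\big(\|\tilde x-\xd\|_\theta^2\ge cj^{2m\theta+1}\eta^2\big)\ge\tfrac14\exp(-Cj).
\]
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1: a signal that $\tilde x$ must reconstruct.} Let $\lambda_j$ be the $j$th largest eigenvalue of $T$. If $\lambda_j>0$, then \eqref{lev} gives $j/2\le\operatorname{tr}H_{\lambda_j}\le\Gamma\lambda_j^{-1/(2m)}$. So $\lambda_j\le(2\Gamma/j)^{2m}$ in all cases. Let $P$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_j$. By the min-max principle, this span contains a unit vector $v$ with $|Sv|_n^2\le(2\Gamma/j)^{2m}$. Moreover,
\begin{equation}\label{proj}
\|x\|_\theta\ge\kappa_j^{1-\theta}\|Px\|\qquad\text{for all }x\in L^2(a,b).
\end{equation}
Choose first $\ell\ge1$ and then $0<\vep_0\le(4c_0^2\Gamma\ell)^{-1}$ so that $C_1c_1^{-1}(\ell^{-m}+\ell^{m+1}\vep_0)\le\frac18$. For $j\le\vep_0n$, the number $\alpha=(\ell j)^{-2m}$ lies in $[\alpha_0,1]$. Given $\varsigma>0$, put
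\[
\rho^2=\frac{\varsigma^2j^{2m+1}}{\vep_0n},\qquad y=\rho Sv .
\]
Then $|y|^2\le C_2j\varsigma^2$, where $C_2=(2\Gamma)^{2m}/\vep_0\ge1$. Let $w\sim N(y,\varsigma^2I)$. By \eqref{proj} with $\theta=\frac12$, and \eqref{adapt} for the solution $\rho v$,
\[
\E\|P(\tilde x-\rho v)\|^2\le\frac{C_1j^m}{c_1}\Big((\ell j)^{-m}\rho^2+\frac{\varsigma^2(\ell j)^{m+1}}n\Big)\le\frac{\rho^2}8 .
\]
So $\|P\tilde x\|\ge\rho/2$ with probability at least $\frac12$. By \eqref{proj}, for a suitable $c$ the set
\[
F=\big\{w\in\R^n:\ \|\tilde x(w)\|_\theta^2\ge cj^{2m\theta+1}\varsigma^2/n\big\}
\]
has probability at least $\frac12$ under $N(y,\varsigma^2I)$.

\textbf{Step 2: proof of (i).} Take $\varsigma^2=\sigma^2/(4C_2j)$, so that $|y|^2\le\sigma^2/4$. Put $p_i=2y_i^2/\sigma^2$; then $\sum_ip_i\le\frac12$. Let $e_i=\varsigma g_i+\xi_i$, where all the variables are independent, the $g_i$ are standard normal, and
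\[
\P(\xi_i=y_i)=1-p_i,\qquad\P\big(\xi_i=-y_i(1-p_i)/p_i\big)=p_i .
\]
If $y_i=0$ we take $\xi_i=0$. Then $\E\xi_i=0$ and $\E\xi_i^2\le\sigma^2/2$, so (N1) holds.

A standard normal variable lies in a given interval of length $2$ with probability less than $\frac45$. Hence $\P(|e_i|\ge\varsigma)\ge\frac15$, and
\[
\frac{\varsigma^2}{5\sigma^2}\le q\le\frac1n\sum_i\Big(p_i+\frac{y_i^2+\varsigma^2}{\sigma^2}\Big)\le\frac3{4n}+\frac1{4j}\le\frac1j .
\]
Thus $j\le M\le20C_2j$.

The event $\{\xi=y\}$ has probability at least $\frac12$. Conditionally on it, the data $w=e$ have law $N(y,\varsigma^2I)$. So $w\in F$ with probability at least $\frac14$, and then $\|\tilde x\|_\theta^2\ge cj^{2m\theta}\eta^2/(4C_2)$. This proves (i).

\textbf{Step 3: proof of (ii).} Take $\varsigma=\sigma$. The likelihood ratio of $N(y,\sigma^2I)$ to $N(0,\sigma^2I)$ has second moment $\exp(|y|^2/\sigma^2)\le\exp(C_2j)$ under the latter law. The Cauchy--Schwarz inequality gives $\frac14\le\P(e\in F)\exp(C_2j)$.
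\end{proof}

For $\xd=0$ we have $\cR_\theta=\eta^2$. Part (i) therefore shows that the remainder in \eqref{m2} has the right order, for every $\theta$ and over the whole range of $M$. With $j\asymp n$, the mean-square error in $W^*$ is at least $cn^{m-1}\sigma^2$, while \eqref{LZbound} gives $C\sigma^2/n$. So no method that is ignorant of $\sigma$ can attain the optimized weak-norm bound uniformly over (N1), although by \eqref{m1} this is possible for the empirical error. Part (ii) shows that the power $t^{2m\theta+1}$ in Theorem \ref{mainsg} cannot be lowered, even for Gaussian errors.

\subsection{An example and further remarks}

\begin{example}
Let $k(s,t)=\min\{s,t\}-st$ on $(0,1)^2$, the kernel used in the experiments of \cite{LZ}. Then $m=2$, $\kappa_j=(\pi j)^{-2}$, $\phi_j(t)=\sqrt2\sin(\pi jt)$, and $\|\cdot\|_{W^*}$ is the $H^{-1}$ norm. The cost of an unknown variance is of order $M^2\sigma^2/n$ in $H^{-1}$ and $M^4\sigma^2/n$ in $L^2$.

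The test solution $\xd=\mathbf 1_{(1/2,1]}$ of \cite{LZ} has $(\xd,\phi_j)=O(1/j)$. Hence
\[
\omega(\alpha)^2\le C\sum_jj^{-2}\min\{1,\alpha j^4\}\le C\alpha^{1/4}.
\]
For any fixed centered error law of finite variance, take $\alpha=n^{-2/3}$ in \eqref{m2}. Rule A then satisfies
\[
\E\|\hat x-\xd\|_{H^{-1}}^2=O(n^{-1/2}),\qquad\E\|\hat x-\xd\|^2=O(n^{-1/6}).
\]
The bounds \eqref{LZbound} give $O(n^{-2/5})$ and $O(1)$.
\end{example}

\begin{rem}
The starting value in Rule B matters. In \cite{LZ} the iteration starts at $\beta=n^{-2m/(2m+1)}$. Suppose that the data are exact and that $\xd$ is a unit eigenvector of $T$ with eigenvalue $0<\lambda\le\beta^2$. Then $\|x_\alpha\|/d(\alpha)=\lambda^{1/2}/\alpha$. Since $C_*\ge2$,
\[
\Phi(\beta)^\gamma\ge\frac{2}{1+\sqrt n}\ge n^{-1/2}=\beta^\gamma .
\]
So the iterates started at $\beta$ never fall below $\beta$, and their squared empirical error is at least $(1-\beta)^2\lambda$. For Rule B it is at most $Cn^{-2m}$, by \eqref{m1} with $\sigma\to0$. The latter is much smaller whenever $n^{-2m}\ll\lambda\le\beta^2$.
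\end{rem}

\begin{rem}
The rules use $m$ and $\Gamma$, which are properties of the operator and of the sampling points. Their numerical constants have not been optimized or tested in computations. The gain from source conditions in Corollary \ref{rates} stops at $\mu=\frac12$. The errors in Theorem \ref{lower}(i) are in general not identically distributed, and we do not claim that the dependence on $M$ is optimal within the smaller classes of identically distributed or of sub-Gaussian errors.
\end{rem}

\end{document}
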